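# A Short Proof of Wild Bootstrap Consistency for Mean Responses in Functional Linear Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the theorem of Yeon, Dai and Nordman (2025) that the wild bootstrap is consistent for mean responses in functional linear regression with heteroscedastic errors. Contour integrals are replaced by one inequality, read off from the eigenvector equation. The original statistic, its bootstrap version and both variance estimators then reduce to a single triangular array, and the required central limit theorem is proved along the way. The argument needs no convexity of the eigenvalues, allows faster growth of the truncation level, and uses only two moments of the multipliers. Section 1 states the theorem and discusses earlier work, and Section 2 contains the proof.

*Key words and phrases:* Davis–Kahan inequality, functional principal component regression, heteroscedasticity, Lindeberg condition, multiplier bootstrap, studentization

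## 1 Preliminaries

Section 1.1 describes the model and the wild bootstrap (WB), and Section 1.2 gives the assumptions and the theorem. Section 1.3 compares the proof with earlier ones. Section 1.4 illustrates the assumptions under polynomial decay.

### 1.1 Model and bootstrap statistics

Let $X$ take values in an infinite-dimensional separable Hilbert space $\mathbb H$, and let
$$Y=\alpha+\langle\beta,X\rangle+\varepsilon,\qquad \mathsf E[\varepsilon|X]=0,$$
where $\|X\|$, $\varepsilon$ and $\|X\varepsilon\|$ are square integrable. The data $\mathcal D_n\equiv\{(X_i,Y_i)\}_{i=1}^n$ are independent copies of $(X,Y)$. The target is $\mu(X_0)\equiv\alpha+\langle\beta,X_0\rangle$, where $X_0$ is a further independent copy of $X$. The statistics below are invariant under a common translation of the regressors, so we take $\mathsf E[X]=0$.

Write $(\gamma_j,\phi_j)$, $(\lambda_j,\psi_j)$ and $(\hat\gamma_j,\hat\phi_j)$ for the eigenpairs, in decreasing order, of
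$$\Gamma\equiv\mathsf E[X^{\otimes2}],\qquad \Lambda\equiv\mathsf E[(X\varepsilon)^{\otimes2}],\qquad \hat\Gamma\equiv n^{-1}\sum_{i=1}^n(X_i-\bar X)^{\otimes2}.$$
Put $\Gamma_r^{-1}\equiv\sum_{j\le r}\gamma_j^{-1}\phi_j^{\otimes2}$ and $\hat\Gamma_r^{-1}\equiv\sum_{j\le r}\hat\gamma_j^{-1}\hat\phi_j^{\otimes2}$. The principal component estimators at truncation level $r$ are
$$\hat\beta_r\equiv\hat\Gamma_r^{-1}\Big\{n^{-1}\sum_{i=1}^n(X_i-\bar X)Y_i\Big\},\qquad \hat\mu_r(x)\equiv\bar Y+\langle\hat\beta_r,x-\bar X\rangle .$$

The WB uses three levels $h=h_n$, $g=g_n$, $k=k_n$ and multipliers $W_1,\dots,W_n$. It sets
$$\hat\varepsilon_i\equiv Y_i-\hat\mu_k(X_i),\qquad \varepsilon_i^*\equiv W_i\hat\varepsilon_i,\qquad Y_i^*\equiv\hat\mu_g(X_i)+\varepsilon_i^* .$$
The sample $\{(X_i,Y_i^*)\}_{i=1}^n$ gives estimators $\hat\beta_r^*,\hat\mu_r^*$ and residuals $\hat\varepsilon_i^*\equiv Y_i^*-\hat\mu_k^*(X_i)$.

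Let $\hat\Lambda$ and $\hat\Lambda^*$ be the sample covariance operators of $\{(X_i-\bar X)\hat\varepsilon_i\}_{i=1}^n$ and $\{(X_i-\bar X)\hat\varepsilon_i^*\}_{i=1}^n$. With
$$v_r\equiv\Gamma_r^{-1}X_0,\qquad \hat v_r\equiv\hat\Gamma_r^{-1}(X_0-\bar X),$$
the scalings are
$$s\equiv\langle\Lambda v_h,v_h\rangle,\qquad \hat s\equiv\langle\hat\Lambda\hat v_h,\hat v_h\rangle,\qquad \hat s^*\equiv\langle\hat\Lambda^*\hat v_h,\hat v_h\rangle .$$
The statistic and its two bootstrap versions are
$$T_n\equiv\frac{\hat\mu_h(X_0)-\mu(X_0)}{\sqrt{\hat s/n}},\qquad T_n^*\equiv\frac{\hat\mu_h^*(X_0)-\hat\mu_g(X_0)}{\sqrt{\hat s/n}},\qquad T_{n,\mathrm{std}}^*\equiv\frac{\hat\mu_h^*(X_0)-\hat\mu_g(X_0)}{\sqrt{\hat s^*/n}} .$$
A quantity with a zero denominator is set to zero. This occurs only on events whose probability tends to zero.

### 1.2 Technical assumptions

Let $d_j\equiv\gamma_j-\gamma_{j+1}$ and $\beta_j\equiv\langle\beta,\phi_j\rangle$. The letter $C$ denotes constants that depend on neither $n$ nor $j$.

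- **(A0)** $\ker\Gamma=\{0\}$.
- **(A1)** $\mathsf E[\langle X,\phi_j\rangle^4]\le C\gamma_j^2$.
- **(G)** Each $r\in\{h,g,k\}$ satisfies $r\to\infty$ and $nd_r^2\to\infty$.
- **(B)** For some $u>2$, $\beta_j^2\le Cj\min\{d_j^2,j^{-u}\}$ and $n=O(h^u)$.
- **(S)** $h/s=O_{\mathsf P}(1)$; in particular, $\mathsf P(s>0)\to1$.
- **(C)** For some $\delta\in(0,2]$ and $p\equiv2+\delta$, $\mathsf E[|\langle X\varepsilon,\psi_j\rangle|^p]\le C\lambda_j^{p/2}$.
- **(D)** $\langle\Lambda\phi_j,\phi_j\rangle\le C\gamma_j$.
- **(R′)** $\liminf h/g\ge1$.
- **(L′)** $n^\delta\lambda_h^p\to\infty$.
- **(W1)** The $W_i$ are independent copies of a variable $W$ with mean zero and variance one, and are independent of $(\mathcal D_n,X_0)$.

**Theorem 1.** *Under these conditions, with $\Phi$ the standard normal distribution function and $T^*$ equal to either $T_n^*$ or $T^*_{n,\mathrm{std}}$,*
$$\sup_{y\in\mathbb R}|\mathsf P(T_n\le y|X_0)-\Phi(y)|\xrightarrow{\mathsf P}0,\qquad \sup_{y\in\mathbb R}|\mathsf P(T^*\le y|\mathcal D_n,X_0)-\Phi(y)|\xrightarrow{\mathsf P}0 .$$
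*Consequently,*
$$\sup_{y\in\mathbb R}|\mathsf P(T^*\le y|\mathcal D_n,X_0)-\mathsf P(T_n\le y|X_0)|\xrightarrow{\mathsf P}0 .$$

This contains Theorem 1 of Yeon et al. (2025). We take the formulation of that theorem from Sections S1.2, S1.4, S2 and S3.1 of their supplement, and have not compared it with the wording in their main text. Conditions (A0), (A1), (S), (C), (D) and (W1) are theirs. The other four follow from their hypotheses, which are stated with two-sided eigengaps $\delta_j\le d_j$.

- Their (A4), imposed on each $r\in\{h,g,k\}$, includes $r\to\infty$ and $\sum_{j\le r}\delta_j^{-2}=o(n)$. This gives (G).
- With $m(j,u)\equiv\max\{j^u,\sum_{l\le j}\delta_l^{-2}\}$, they assume $\beta_j^2\le Cj/m(j,u)$ and $n=O(m(h,u))$ for some $u>7$. Because $\sum_{l\le h}\delta_l^{-2}=o(n)$, the latter forces $n=O(h^u)$. This gives (B).
- Their (R) is $\lim h/g\ge1$, which gives (R′).
- Their (L) includes $\sum_{j\le h}\lambda_j^{-p/2}=O((n/h)^{\delta/2})$. The last summand alone yields $n^\delta\lambda_h^p\ge h^\delta/C$, which gives (L′).

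Their convexity and decay conditions (A2)–(A3), the rate $n^{-1/2}h^{7/2}(\log h)^3\to0$, and the moment conditions $\mathsf E[\|X\|^{4+2\delta}]<\infty$ and $\mathsf E[|W|^{2+\delta}]<\infty$ are not needed.

### 1.3 Technical differences from earlier proofs

The WB goes back to Wu (1986), Liu (1988) and Mammen (1993), and González-Manteiga and Martínez-Calvo (2011) applied it to functional linear models. For the theorem above, the only earlier proof known to us is that of Yeon et al. (2025). It builds on the resolvent calculus of Cardot et al. (2007) and Yeon et al. (2023) and runs through seventeen lemmas. It also imports the central limit theorem for $T_n$ and the treatment of the bootstrap truncation bias from Yeon et al. (2024a,b).

We keep the bias–variance decomposition of those papers and their device of averaging over $X_0$, but use none of their results. Three changes shorten the argument.

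1. **One perturbation inequality.** Inequality (2.6) controls both $\hat v_r-v_r$ and the truncation bias. It is the one-vector case of the theorem of Davis and Kahan (1970), and we include its proof. Hall and Horowitz (2007) also work directly from the eigenvector equation. The gaps $\gamma_j-\gamma_{r+1}$ appear in Reiß and Wahl (2020), and our bias estimate is close in spirit to Section 2.2 of Wahl (2018).
2. **No separate analysis of the bootstrap bias.** That bias is exactly $\hat\mu_h(X_0)-\hat\mu_{h\vee g}(X_0)$, where $h\vee g\equiv\max\{h,g\}$. The two estimators have the same linear expansion.
3. **One array.** The bootstrap variance term and both estimated scalings are handled by the triangle inequality in $\mathbb R^n$, as perturbations of the array that drives $T_n$.

One step is added. The bound (S2.15) of Yeon et al. (2025) treats $v_h$ as an element of $\operatorname{span}\{\psi_1,\dots,\psi_h\}$, which the listed conditions do not guarantee, and the lines after it use fourth moments of $X\varepsilon$. The dimension count in Lemma 4 avoids both requirements.

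Apart from elementary inequalities, we use three classical facts.

- Weyl's inequality: $|\hat\gamma_j-\gamma_j|\le\|\hat\Gamma-\Gamma\|_\infty$, where $\|\cdot\|_\infty$ is the operator norm.
- Lindeberg's theorem: row sums of independent centered variables $b_{ni}$ converge in law to $N(0,1)$ if $\sum_i\mathsf E[b_{ni}^2]\to1$ and $\sum_i\mathsf E[b_{ni}^2\mathbb I(|b_{ni}|>t)]\to0$ for all $t>0$.
- Pólya's theorem: pointwise convergence of distribution functions to $\Phi$ is uniform.

### 1.4 Truncation under polynomial decay

Suppose $d_j\asymp j^{-a}$ with $a>2$. Then (G) asks that the three levels diverge and be $o(n^{1/(2a)})$.

For example, let $X$ and $\varepsilon$ be independent, Gaussian and nondegenerate. All conditions on the model then hold with $\delta=2$ if $h=g=k\asymp n^{1/u}$ and $\beta_j^2\le Cj^{1-u}$ for some $u>2a$. For $a$ near 2, the level $h$ may thus grow almost like $n^{1/4}$, whereas the original theorem requires $h=o(n^{1/7})$.

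## 2 Technical details for the wild bootstrap

Throughout, the conditions of Theorem 1 hold, and $r$ denotes one of $h,g,k,h\vee g$. All four satisfy (G).

The symbols $O_{\mathsf P}$ and $o_{\mathsf P}$ refer to the joint law of the data, $X_0$ and the multipliers, and $\mathsf E^*\equiv\mathsf E[\,\cdot\,|\mathcal D_n,X_0]$. By Markov's inequality, a nonnegative variable is $O_{\mathsf P}(c_n)$ or $o_{\mathsf P}(c_n)$ whenever one of its conditional expectations is. We use this without comment.

Put $\hat\Pi_r\equiv\sum_{j\le r}\hat\phi_j^{\otimes2}$ and $\hat Q_r\equiv I-\hat\Pi_r$, and let
$$U_n\equiv n^{-1}\sum_i(X_i-\bar X)\varepsilon_i,\qquad U_n^*\equiv n^{-1}\sum_i(X_i-\bar X)\varepsilon_i^* .$$
Substituting $Y_i$ and $Y_i^*$ into the estimators gives
$$\hat\beta_r-\beta=\hat\Gamma_r^{-1}U_n-\hat Q_r\beta,\qquad \hat\beta_r^*-\hat\beta_g=\hat\Gamma_r^{-1}U_n^*-\hat Q_r\hat\beta_g. \tag{2.1}$$
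Since $\hat Q_h\hat\beta_g=\hat\beta_{h\vee g}-\hat\beta_h$, it follows that
$$\hat\mu_r(X_0)-\mu(X_0)=\bar\varepsilon+\langle U_n,\hat v_r\rangle-\langle\hat Q_r\beta,X_0-\bar X\rangle, \tag{2.2}$$
$$\hat\mu_h^*(X_0)-\hat\mu_g(X_0)=\bar\varepsilon^*+\langle U_n^*,\hat v_h\rangle+\{\hat\mu_h(X_0)-\hat\mu_{h\vee g}(X_0)\}. \tag{2.3}$$

We record some elementary bounds. Each of $\bar X$, $\bar\varepsilon$ and $U_n$ is $O_{\mathsf P}(n^{-1/2})$. The sequence $\gamma_j$ is decreasing and summable, so $j\gamma_j\to0$. Let $R\equiv1+\|X\|$. Minkowski's inequality and (A1) give $\mathsf E[\|X\|^4]^{1/2}\le C\sum_j\gamma_j$. With the Cauchy–Schwarz inequality, this yields
$$\mathsf E[R^4]<\infty,\qquad \mathsf E[\langle X,\phi_j\rangle^2R^2]\le C\gamma_j. \tag{2.4}$$
Finally, $\mathsf E[\|AX_0\|^2]=\sum_j\gamma_j\|A\phi_j\|^2$ for every fixed bounded linear map $A$. Integrating over $X_0$ first and using (2.4) and (D), we obtain for $0\le q\le r$
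$$\mathsf E[\langle\bar X,v_r\rangle^2]=\frac rn,\qquad \mathsf E[\langle X,v_r\rangle^2R^2]\le Cr,\qquad \mathsf E[\|\Lambda^{1/2}(v_r-v_q)\|^2]\le C(r-q). \tag{2.5}$$

Sections 2.1–2.2 give the perturbation inequality and its first consequences. Sections 2.3–2.5 treat the bias, variance and scaling terms, and Section 2.6 concludes.

### 2.1 A perturbation inequality

Let $D\equiv\hat\Gamma-\Gamma$ and $\mathcal A_r\equiv\{\|D\|_\infty\le d_r/2\}$. We take $n$ large enough that $d_r>0$.

**Lemma 1.**

*(a) $\mathsf E[\|D\phi_j\|^2]\le C\gamma_j/n$ for all $j$, and $\mathsf P(\mathcal A_r)\to1$.*

*(b) On $\mathcal A_r$, we have $\|\hat\Gamma_r^{-1}\|_\infty\le2/\gamma_r$ and*
$$\|\hat Q_r\phi_j\|\le\frac{2\|D\phi_j\|}{\gamma_j-\gamma_{r+1}},\qquad j\le r. \tag{2.6}$$
*In particular, $\|\hat\Gamma_r^{-1}\|_\infty=o_{\mathsf P}(\sqrt n)$.*

*(c) $\sum_{j>r}\|\hat\Pi_r\phi_j\|^2=\sum_{j\le r}\|\hat Q_r\phi_j\|^2=o_{\mathsf P}(r\gamma_r)$.*

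*Proof.* (a) Write
$$D\phi_j=n^{-1}\sum_i\{\langle X_i,\phi_j\rangle X_i-\gamma_j\phi_j\}-\langle\bar X,\phi_j\rangle\bar X .$$
The centered average has second moment at most $C\gamma_j/n$ by (2.4). So does the last term, by the Cauchy–Schwarz inequality, since $\mathsf E[\langle\bar X,\phi_j\rangle^4]\le C\gamma_j^2/n^2$ and $\mathsf E[\|\bar X\|^4]\le\mathsf E[\|X\|^4]$. Summing over $j$ gives $\mathsf E[\|D\|_\infty^2]\le C/n$. Hence $\mathsf P(\mathcal A_r^c)\le C/(nd_r^2)\to0$.

(b) On $\mathcal A_r$, Weyl's inequality gives $\hat\gamma_r\ge\gamma_r/2\ge d_r/2$, and $\gamma_j-\hat\gamma_{r+1}\ge(\gamma_j-\gamma_{r+1})/2$ for $j\le r$. The projection $\hat Q_r$ commutes with $\hat\Gamma$, and $\hat\Gamma$ has norm $\hat\gamma_{r+1}$ on its range. Therefore
$$\|D\phi_j\|\ge\|\hat Q_rD\phi_j\|=\|(\hat\Gamma-\gamma_jI)\hat Q_r\phi_j\|\ge(\gamma_j-\hat\gamma_{r+1})\|\hat Q_r\phi_j\| .$$

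(c) Both sums equal $r-\sum_{j\le r}\|\hat\Pi_r\phi_j\|^2$. The function $t\mapsto t/(t-\gamma_{r+1})^2$ decreases for $t>\gamma_{r+1}$. By (a) and (2.6), for $j\le r$,
$$\mathsf E[\|\hat Q_r\phi_j\|^2\mathbb I_{\mathcal A_r}]\le\frac{C\gamma_j}{n(\gamma_j-\gamma_{r+1})^2}\le\frac{C\gamma_r}{nd_r^2}.$$
Sum over $j\le r$ and apply (G). □

### 2.2 Consistency of the estimators

**Lemma 2.** *We have $\|\hat Q_r\beta\|=o_{\mathsf P}(1)$, $\|\hat\beta_r-\beta\|=o_{\mathsf P}(1)$ and $\|\hat v_r-v_r\|=o_{\mathsf P}(\sqrt r)$.*

*Proof.* By the triangle inequality,
$$\|\hat Q_r\beta\|\le\sum_{j\le r}|\beta_j|\,\|\hat Q_r\phi_j\|+\Big(\sum_{j>r}\beta_j^2\Big)^{1/2}. \tag{2.7}$$
This is $o_{\mathsf P}(1)$ by the Cauchy–Schwarz inequality and Lemma 1(c). The second claim follows from (2.1) and Lemma 1(b).

For the third, put $A\equiv\hat\Gamma_r^{-1}-\Gamma_r^{-1}$. Then $\hat v_r-v_r=AX_0-\hat\Gamma_r^{-1}\bar X$, and the last term is $o_{\mathsf P}(1)$. We work on $\mathcal A_r$. For $j\le r$,
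$$\gamma_jA\phi_j=\hat\Gamma_r^{-1}(\hat\Gamma-D)\phi_j-\phi_j=-\hat Q_r\phi_j-\hat\Gamma_r^{-1}D\phi_j ,$$
which has norm at most $4\|D\phi_j\|/d_r$ by Lemma 1(b). For $j>r$, we have $A\phi_j=\hat\Gamma_r^{-1}\hat\Pi_r\phi_j$. Thus
$$\mathsf E[\|AX_0\|^2|\mathcal D_n]=\sum_j\gamma_j\|A\phi_j\|^2\le\frac{16}{d_r^2}\sum_{j\le r}\frac{\|D\phi_j\|^2}{\gamma_j}+\frac4{\gamma_r}\sum_{j>r}\|\hat\Pi_r\phi_j\|^2 .$$
By Lemma 1(a) and (c), the right side is $O_{\mathsf P}(r/(nd_r^2))+o_{\mathsf P}(r)=o_{\mathsf P}(r)$. □

### 2.3 Bias terms

Let $S_r\equiv n^{-1/2}\sum_i\langle X_i\varepsilon_i,v_r\rangle$. The next result removes the bias from both (2.2) and (2.3).

**Proposition 1.** *For $r=h$ and for $r=h\vee g$,*
$$\sqrt n\{\hat\mu_r(X_0)-\mu(X_0)\}=S_h+o_{\mathsf P}(\sqrt h).$$

*Proof.* By (B), $|\beta_j|\le C\sqrt j\,(\gamma_j-\gamma_{r+1})$ for $j\le r$. So on $\mathcal A_r$, the first sum in (2.7) is at most $C\sum_{j\le r}\sqrt j\,\|D\phi_j\|$, whose expectation is at most
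$$C\sum_{j\le r}\sqrt{j\gamma_j/n}\le Cr/\sqrt n .$$
Also $\sum_{j>r}\beta_j^2\le Cr^{2-u}\le Cr^2/n$, because $r\ge h$. Hence $\|\hat Q_r\beta\|^2=O_{\mathsf P}(r^2/n)$. Since $r\gamma_r\to0$,
$$\gamma_r\|\hat Q_r\beta\|^2=o_{\mathsf P}(r/n). \tag{2.8}$$

On $\mathcal A_r$, Weyl's inequality gives $\hat\gamma_{r+1}+\|D\|_\infty\le\gamma_r$, so
$$\mathsf E[\langle\hat Q_r\beta,X_0\rangle^2|\mathcal D_n]=\langle(\hat\Gamma-D)\hat Q_r\beta,\hat Q_r\beta\rangle\le\gamma_r\|\hat Q_r\beta\|^2 .$$
As $\langle\hat Q_r\beta,\bar X\rangle=O_{\mathsf P}(n^{-1/2})$, the last term of (2.2) is $o_{\mathsf P}(\sqrt{r/n})$. So is $\bar\varepsilon$. For the middle term, Lemma 2 and (2.5) give
$$\sqrt n\langle U_n,\hat v_r\rangle-S_r=\sqrt n\langle U_n,\hat v_r-v_r\rangle-\sqrt n\,\bar\varepsilon\langle\bar X,v_r\rangle=o_{\mathsf P}(\sqrt r).$$
Finally, $r/h\to1$ by (R′), and (2.5) gives
$$\mathsf E[(S_r-S_h)^2]=\mathsf E[\|\Lambda^{1/2}(v_r-v_h)\|^2]\le C(r-h)=o(h).\qquad\square$$

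### 2.4 Weak convergence of the variance terms

We use Lindeberg's theorem in the following standard conditional form. Let $\chi(x)\equiv\min\{x^2,x^4\}$.

**Lemma 3.** *Let $b_1,\dots,b_n$ be independent and centered given a $\sigma$-field $\mathcal G_n$. Suppose that*
$$\sigma_n^2\equiv\sum_i\mathsf E[b_i^2|\mathcal G_n]\xrightarrow{\mathsf P}1,\qquad L_n\equiv\sum_i\mathsf E[\chi(b_i)|\mathcal G_n]\xrightarrow{\mathsf P}0 .$$
*Then $\sum_ib_i=O_{\mathsf P}(1)$, $\sum_ib_i^2\xrightarrow{\mathsf P}1$ and $\max_i|b_i|\xrightarrow{\mathsf P}0$. Moreover, for any $Z_n=o_{\mathsf P}(1)$,*
$$\sup_y\Big|\mathsf P\Big(\sum_ib_i+Z_n\le y\,\Big|\,\mathcal G_n\Big)-\Phi(y)\Big|\xrightarrow{\mathsf P}0 .$$

*Proof.* The first claim follows from $\sigma_n^2=O_{\mathsf P}(1)$. Splitting each $b_i^2$ according to whether $|b_i|>1$, and bounding the truncated part through its variance, gives
$$\mathsf E\Big[\Big|\sum_ib_i^2-\sigma_n^2\Big|\,\Big|\,\mathcal G_n\Big]\le2L_n+L_n^{1/2}.$$
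For $t\in(0,1]$, we have $x^2\mathbb I(|x|>t)\le t^{-2}\chi(x)$, and hence $\mathsf P(\max_i|b_i|>t|\mathcal G_n)\le t^{-4}L_n$.

Every subsequence has a further subsequence along which $(\sigma_n^2,L_n)\to(1,0)$ almost surely. Along it, the theorems of Lindeberg and Pólya apply to the conditional laws. This proves the last claim for $Z_n=0$. A general $Z_n$ increases the supremum by at most $t+\mathsf P(|Z_n|>t|\mathcal G_n)=t+o_{\mathsf P}(1)$, for any $t>0$. □

To bound $L_n$, we need lower bounds on the $\gamma_j$, whereas (L′) concerns $\lambda_h$. The next lemma transfers the bound to all but $o(h)$ of the indices $j\le h$.

**Lemma 4.** *Let $\theta=\theta_n>0$ satisfy $\theta/\lambda_h\to0$, and let $\ell$ be the number of $j\le h$ with $\gamma_j>\theta$. Then $h-\ell=o(h)$.*

*Proof.* The vector $\eta\equiv(\lambda_j^{-1/2}\langle X\varepsilon,\psi_j\rangle)_{j\le h}$ has identity covariance, and $\mathsf E[|\eta_j|^p]\le C$ by (C). For $c\in\mathbb R^h$, put $x(c)\equiv\sum_{j\le h}c_j\lambda_j^{-1/2}\psi_j$, so that $c^\top\eta=\varepsilon\langle X,x(c)\rangle$.

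Suppose $\ell<h$. The requirement $x(c)\perp\phi_1,\dots,\phi_\ell$ consists of $\ell$ linear equations, so it has $h-\ell$ orthonormal solutions $c^{(1)},\dots,c^{(h-\ell)}$. Each of them satisfies
$$\mathsf E[\langle X,x(c^{(m)})\rangle^2]\le\gamma_{\ell+1}\|x(c^{(m)})\|^2\le\theta/\lambda_h .$$
Fix $M>0$. We use this bound on $\{|\varepsilon|\le M\}$, and Bessel's and Hölder's inequalities on the complement:
$$
\begin{aligned}
h-\ell=\sum_{m}\mathsf E[(\eta^\top c^{(m)})^2]&\le\frac{hM^2\theta}{\lambda_h}+\sum_{j\le h}\mathsf E[\eta_j^2\mathbb I(|\varepsilon|>M)]\\
&\le h\Big\{\frac{M^2\theta}{\lambda_h}+C\,\mathsf P(|\varepsilon|>M)^{\delta/p}\Big\}.
\end{aligned}
$$
Divide by $h$, let $n\to\infty$, and then let $M\to\infty$. □

Define $a_i\equiv\langle X_i\varepsilon_i,v_h\rangle/\sqrt{ns}$, so that $\sum_ia_i=S_h/\sqrt s$.

**Proposition 2.** *The hypotheses of Lemma 3 hold for $b_i=a_i$ given $X_0$, and for $b_i=a_iW_i$ given $(\mathcal D_n,X_0)$.*

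*Proof.* Given $X_0$, the $a_i$ are independent and centered, and $\sigma_n^2=1$ when $s>0$. By (L′), the choice $\theta\equiv(\lambda_hn^{-\delta/p})^{1/2}$ satisfies $\theta/\lambda_h\to0$ and $n^\delta\theta^p\to\infty$. Take $\ell$ from Lemma 4, so that $\mathsf E[\|v_\ell\|^2]=\sum_{j\le\ell}\gamma_j^{-1}\le h/\theta$. Minkowski's inequality and (C) give $\mathsf E[\|X\varepsilon\|^p]^{2/p}\le C\sum_j\lambda_j<\infty$.

Considering whether $|x|\ge|y|$ shows that $\chi(x+y)\le16|x|^p+4y^2$. Applying this to the split $v_h=v_\ell+(v_h-v_\ell)$, and then using (S) and (2.5), we get
$$
\begin{aligned}
L_n&\le16\,n^{-\delta/2}\Big(\frac{\|v_\ell\|^2}{s}\Big)^{p/2}\mathsf E[\|X\varepsilon\|^p]+\frac{4\|\Lambda^{1/2}(v_h-v_\ell)\|^2}{s}\\
&=O_{\mathsf P}\big((n^\delta\theta^p)^{-1/2}\big)+O_{\mathsf P}\Big(\frac{h-\ell}{h}\Big)=o_{\mathsf P}(1).
\end{aligned}
$$
This proves the first assertion. Lemma 3 now gives $\sum_ia_i^2\xrightarrow{\mathsf P}1$ and $\max_i|a_i|\xrightarrow{\mathsf P}0$.

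Given $(\mathcal D_n,X_0)$, the $a_iW_i$ are independent and centered, with total variance $\sum_ia_i^2$. The function $\rho(t)\equiv\mathsf E[W^2\min\{1,t^2W^2\}]$ tends to zero as $t\to0$, by dominated convergence. Therefore
$$\sum_i\mathsf E^*[\chi(a_iW_i)]\le\rho\big(\max_i|a_i|\big)\sum_ia_i^2=o_{\mathsf P}(1).\qquad\square$$

### 2.5 Residuals and scaling terms

**Proposition 3.** *We have $\hat s/s\xrightarrow{\mathsf P}1$, $\hat s^*/s\xrightarrow{\mathsf P}1$, and*
$$\sqrt{n/s}\,\{\bar\varepsilon^*+\langle U_n^*,\hat v_h\rangle\}=\sum_ia_iW_i+o_{\mathsf P}(1). \tag{2.9}$$

*Proof.* In this proof, a symbol without its index $i$ denotes a vector in $\mathbb R^n$, products are coordinatewise, and $\|z\|_n^2\equiv n^{-1}\sum_iz_i^2$. Put
$$w_i\equiv\langle X_i,v_h\rangle,\qquad \hat w_i\equiv\langle X_i-\bar X,\hat v_h\rangle,\qquad R_i\equiv1+\|X_i\| .$$

*Original residuals.* We have
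$$\hat w_i-w_i=\langle X_i-\bar X,\hat v_h-v_h\rangle-\langle\bar X,v_h\rangle,\qquad \hat\varepsilon_i-\varepsilon_i=-\bar\varepsilon-\langle\hat\beta_k-\beta,X_i-\bar X\rangle .$$
By Lemma 2 and (2.5), with $o_{\mathsf P}$ factors that do not depend on $i$,
$$|\hat w_i-w_i|\le o_{\mathsf P}(\sqrt h)R_i,\qquad |\hat\varepsilon_i-\varepsilon_i|\le o_{\mathsf P}(1)R_i .$$
Taking second moments and using (2.4)–(2.5) shows that $\|R\varepsilon\|_n$ and $\|R^2\|_n$ are $O_{\mathsf P}(1)$, and that $\|wR\|_n=O_{\mathsf P}(\sqrt h)$. Hence $\|R\hat\varepsilon\|_n=O_{\mathsf P}(1)$, $\|\hat wR\|_n=O_{\mathsf P}(\sqrt h)$, and
$$\|\hat w\hat\varepsilon-w\varepsilon\|_n\le o_{\mathsf P}(\sqrt h)\|R\varepsilon\|_n+o_{\mathsf P}(1)\|\hat wR\|_n=o_{\mathsf P}(\sqrt h). \tag{2.10}$$
Also,
$$n\,\mathsf E^*[(\bar\varepsilon^*)^2+\|U_n^*\|^2]\le(1+\|\bar X\|)^2\|R\hat\varepsilon\|_n^2=O_{\mathsf P}(1). \tag{2.11}$$
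Now $\sqrt n\langle U_n^*,\hat v_h\rangle=n^{-1/2}\sum_i\hat w_i\hat\varepsilon_iW_i$. Its difference from $n^{-1/2}\sum_iw_i\varepsilon_iW_i$ has second moment $\|\hat w\hat\varepsilon-w\varepsilon\|_n^2$ under $\mathsf E^*$. So (2.9) follows from (2.10), (2.11) and (S).

*Bootstrap residuals.* By (2.1), (2.11) and Lemmas 1–2,
$$\|\hat\beta_k^*-\hat\beta_g\|\le\|\hat\Gamma_k^{-1}\|_\infty\|U_n^*\|+\|\hat Q_k\beta\|+\|\hat\beta_g-\beta\|=o_{\mathsf P}(1).$$
Thus $|\hat\varepsilon_i^*-W_i\hat\varepsilon_i|=|\bar\varepsilon^*+\langle\hat\beta_k^*-\hat\beta_g,X_i-\bar X\rangle|\le o_{\mathsf P}(1)R_i$, and
$$\|\hat w\hat\varepsilon^*-w\varepsilon W\|_n\le o_{\mathsf P}(1)\|\hat wR\|_n+\|(\hat w\hat\varepsilon-w\varepsilon)W\|_n=o_{\mathsf P}(\sqrt h). \tag{2.12}$$
Here we used that the last norm also has second moment $\|\hat w\hat\varepsilon-w\varepsilon\|_n^2$ under $\mathsf E^*$.

*Scalings.* The standard deviation $\operatorname{sd}(z)\equiv\|z-\bar z\|_n$ is 1-Lipschitz for $\|\cdot\|_n$. By definition, $\hat s=\operatorname{sd}(\hat w\hat\varepsilon)^2$ and $\hat s^*=\operatorname{sd}(\hat w\hat\varepsilon^*)^2$. So (2.10), (2.12) and (S) show that $\sqrt{\hat s/s}$ and $\sqrt{\hat s^*/s}$ equal
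$$\Big\{\sum_ib_i^2-n^{-1}\Big(\sum_ib_i\Big)^2\Big\}^{1/2}+o_{\mathsf P}(1),$$
with $b_i=a_i$ and $b_i=a_iW_i$, respectively. Both tend to one in probability by Proposition 2 and Lemma 3. □

### 2.6 Bootstrap consistency

*Proof of Theorem 1.* Proposition 1 with $r=h$, Condition (S) and $\hat s/s\xrightarrow{\mathsf P}1$ give
$$T_n=\sum_ia_i+o_{\mathsf P}(1).$$
Subtracting the two expansions in Proposition 1 shows that the term in braces in (2.3) is $o_{\mathsf P}(\sqrt{h/n})$. By (S) and Proposition 3, for either choice of $T^*$,
$$T^*=\sum_ia_iW_i+o_{\mathsf P}(1).$$
Proposition 2 and Lemma 3 give the two normal approximations, and the triangle inequality gives the last assertion. □

**Remark 1.** The proof also covers scaling by $s$ in place of $\hat s$. It covers the uncentered second-moment versions of $\hat\Lambda$ and $\hat\Lambda^*$ as well, on replacing $\operatorname{sd}$ by $\|\cdot\|_n$.

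**Remark 2.** Condition (B) is used only to obtain (2.8). That bound also holds in the polynomial regime of Section S1.4 of Yeon et al. (2025), where $d_j\asymp j^{-a}$, $|\beta_j|\le Cj^{-b}$, $a,b>2$ and $n=o(h^{a+2b-1})$. There $\sqrt{\gamma_r\gamma_j}/d_j\le Cj$ for $j\le r$, so (2.6)–(2.7) give, for $r\ge h$,
$$\sqrt{\gamma_r}\,\|\hat Q_r\beta\|=O_{\mathsf P}\Big(n^{-1/2}\sum_{j\le r}j^{1-b}\Big)+O(r^{1-a/2-b})=o_{\mathsf P}(\sqrt{r/n}).$$
Theorem 1 therefore remains true when (B) is replaced by these assumptions.
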